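# Exact coordinated learning in multiagent MDPs with general state-space

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether agents that learn from one trajectory of a multiagent Markov decision problem (MMDP) with infinitely many states can end up playing an optimal joint action at almost every state. Melo and Ribeiro (Auton Agent Multi-Agent Syst 21:321–367, 2010) state such a result for an approximation of the optimal Q-function, assuming compactness, continuity, geometric ergodicity and an absolutely continuous invariant measure. We obtain it for the true optimal Q-function, with none of these assumptions. For learning, we give an estimator that converges with probability 1 at almost every state of any measurable MMDP, provided the learning process is Harris recurrent with a locally finite invariant measure. The process may be null recurrent. For coordination, we show that approximate biased adaptive play can fail under the hypotheses of the earlier theorem, and we replace it by a rule based on precedent. Under uniform ergodicity, the result extends to agents that never observe each other's actions and that follow the learned policy at all but a vanishing fraction of steps. Finally, we prove that no algorithm achieves our conclusion under Harris recurrence alone.

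**Keywords** Multiagent MDPs · General state-spaces · Learning and coordination · Harris recurrence · Pointwise consistency

## 1 Introduction

In cooperative reinforcement learning, several decision-makers share a reward and must find out from experience how to act together. Knowing the value of each joint action does not suffice, since agents that aim at different optimal joint actions may jointly play a poor one.

For finite state-spaces the problem is well understood. Wang and Sandholm [21] combined model estimation with biased adaptive play. Yongacoglu et al. [25] obtained team optimality for agents that do not observe each other's actions. Xu et al. [22] treat unobserved actions in episodic problems through a tie-breaking order fixed in advance.

For infinite state-spaces, Melo and Ribeiro [13] proposed *coordinated approximate Q-learning* (CAQL). It combines soft-state aggregation [17] with a nearest-neighbor mechanism, *approximate biased adaptive play* (ABAP). Their main theorem asserts that, with probability 1 (w.p.1), the agents eventually play optimally at almost every state, where optimality refers to an approximate Q-function. Altabaa et al. [2] later proved that quantized independent learners make near-optimal policy updates in weakly continuous games.

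The single-agent results known to us have similar limits. Quantized Q-learning converges to a near-optimal approximation under weak continuity and an ergodicity condition [11]. The recent methods of [19, 20] converge to the fixed point of a smoothed or compressed Bellman operator under uniform ergodicity. Methods that approach the optimal Q-function itself rely on smoothness [16, 18]. In regression, almost sure convergence at almost every point for arbitrary measurable targets is known for independent samples [1]. The pointwise results for recurrent or ergodic sequences in [23, 24] assume continuity.

In this paper we obtain exact optimality, state by state, with no smoothness, no mixing rate and no stationary distribution. As in [13], the task has two parts:

- *Learning*, in which the agents estimate the optimal Q-function;
- *Coordination*, in which they select one joint action without messages, shared action labels or an agreed ranking of the agents.

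Sect. 3 treats learning and contains our main technical result, the pointwise consistency of a refining aggregation scheme. Sect. 4 shows that the main theorem of [13] is false as stated, so that a stronger theorem requires a different algorithm. It then describes a simple replacement for ABAP. Sect. 5 combines the two parts in our main result, Theorem 4. It also recovers the conclusion of [13] at *every* state and treats unobserved actions. Sect. 6 shows that our local finiteness hypothesis cannot be dropped, and Sect. 7 discusses limitations. Appendix A states the facts we use about Markov chains, and Appendix B contains the proofs.

## 2 Background

### 2.1 Multiagent MDPs

An MMDP has $N$ agents, a standard Borel state-space $\mathcal X$, a finite joint action-space $\mathcal A=\times_{k=1}^N\mathcal A_k$ and a discount factor $0\le\gamma<1$. Given $X(t)=x$ and $A(t)=a$, the common reward $R(t)$ and the next state $X(t+1)$ are drawn from a measurable kernel, with $|R(t)|\le R_{\max}$. We write $r(x,a)$ for the mean reward and $\mathsf P_a(x,\cdot)$ for the law of the next state, and we set $V_{\max}=R_{\max}/(1-\gamma)$.

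The optimal Q-function $Q^*$ is the unique bounded fixed point of

$$(\mathbf HQ)(x,a)=r(x,a)+\gamma\int\max_bQ(y,b)\,\mathsf P_a(x,\mathrm dy).$$

Let $V^*(x)=\max_aQ^*(x,a)$, and let $\mathbf{opt}(x)$ be the set of maximizers. The value of a stationary joint policy $\pi$ is denoted by $V^\pi$. An action is *$\varepsilon$-optimal* for $q:\mathcal A\to\mathbb R$ if its value is at least $\max q-\varepsilon$.

### 2.2 The learning process

Until Sect. 5.3 we use the protocol of [13]. A stationary *learning policy* $\pi$, in which the agents randomize independently, generates one trajectory from an arbitrary initial distribution. All agents observe its states, joint actions and rewards. We use the following assumption.

**(R)** The chain $\{X(t)\}$ is Harris recurrent with $\sigma$-finite invariant measure $\mu$, and $\pi(x,a)>0$ for all $a$ and $\mu$-almost every $x$.

The transitions $Z(t)=(X(t),A(t),R(t),X(t+1))$ form a Markov chain. We denote by $\nu$ its invariant measure whose first marginal is $\mu$.

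Fix nested measurable partitions $\mathcal P_1,\mathcal P_2,\dots$ that generate the $\sigma$-algebra of $\mathcal X$, with $|\mathcal P_\ell|\le2^\ell$. Their elements are called *cells*, and $C_\ell(x)$ is the level-$\ell$ cell containing $x$. Let $\mathcal X_+$ be the set of states all of whose cells have positive measure. Its complement is $\mu$-null. Our second assumption is local finiteness.

**(L)** $\mu$-almost every state lies in some cell of finite measure.

Condition (L) is automatic if $\mu$ is finite. If $\mathcal X$ is Polish and $\mathcal P_\ell$ is generated by the first $\ell$ sets of a countable base, (L) holds whenever almost every state has a neighborhood of finite measure.

### 2.3 Coordinated approximate Q-learning

CAQL uses linearly independent basis functions $\phi_1,\dots,\phi_M\ge0$ that sum to one, and sets $Q_\theta(x,a)=\phi^\top(x)\theta(a)$. At the $n$th use of $a$, it moves $\theta(a)$ with step $1/n$ toward

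$$Y_\theta(Z(t))=\phi(X(t))\Big[R(t)+\gamma\max_bQ_\theta(X(t+1),b)\Big].$$

Its target $\theta^*$ is the solution of

$$\theta^*(a)=\mathbb E_\nu[Y_{\theta^*}(Z)\mid A=a].\tag{1}$$

This is Eq. (10) of [13], with the expectation taken over the states at which $a$ is played. The conditioning leaves the law of the state unchanged when $\pi$ does not depend on the state.

At state $x$, ABAP forms the set $D$ of $\varepsilon_t$-optimal actions for $Q_{\theta_t}(x,\cdot)$. It retrieves the coordination plays made at the $m$ nearest past states, and each agent independently draws $K$ of them without replacement. Suppose that the drawn plays all agree with one element of $D$ in the other agents' components, and that some drawn play lies in $D$. The agent then repeats its part of the latest drawn play in $D$. Otherwise it chooses uniformly among the best responses to its sample, in the game that pays 1 on $D$ and 0 elsewhere. Coordination plays do not drive the state.

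Theorem 6 of [13] assumes that $\mathcal X\subset\mathbb R^p$ is compact, the chain is geometrically ergodic, $\mu$ is absolutely continuous, and the $\phi_i$ are continuous almost everywhere. It also requires $m\ge K(N+2)$ and

$$\varepsilon_t\downarrow0,\qquad\sqrt{(\log\log t)/t}=o(\varepsilon_t).\tag{2}$$

It concludes that, w.p.1, $\theta_t\to\theta^*$ and the joint policy converges at almost every $x$ to one that is optimal for $Q_{\theta^*}(x,\cdot)$.

## 3 The problem of learning

### 3.1 Refining aggregation

Without a mixing rate, elapsed time says nothing about how often a cell has been visited. We therefore let each cell collect a fixed number of samples, in the spirit of the "known states" of [12].

Put $n_\ell=4^{\ell^2}$. For $C\in\mathcal P_\ell$ and $a\in\mathcal A$, let $S_\ell(C,a)$ consist of the first $n_\ell$ times $s\ge\ell$ with $X(s)\in C$ and $A(s)=a$. We say that:

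- $C$ is *full* once all the transitions in $S_\ell(C,a)$ have been observed, for every $a$;
- $C$ *leads to* $C'\in\mathcal P_\ell$ if one of these transitions ends in $C'$;
- $C$ is *solved* once it is full and so is every cell reachable from it through this relation.

On the solved cells, $Q_\ell$ is the cellwise constant solution of

$$Q_\ell(C,a)=\frac1{n_\ell}\sum_{s\in S_\ell(C,a)}\Big[R(s)+\gamma\max_bQ_\ell(X(s+1),b)\Big].\tag{3}$$

This is the Bellman equation of a finite MDP. Its solution is unique, is bounded by $V_{\max}$, and does not change when further cells become solved. For the analysis, we set $Q_\ell=0$ on cells that are never solved.

At time $t$ and state $x$, the agents use the largest level $L_t(x)$ at which the cell of $x$ is solved.

### 3.2 Convergence

Let $e_\ell(x)=\max_a|Q_\ell(x,a)-Q^*(x,a)|$.

**Theorem 1** *Under (R), w.p.1, $L_t(x)\to\infty$ for every $x\in\mathcal X_+$. If (L) also holds, then w.p.1, $e_\ell(x)\to0$ for $\mu$-almost every $x$.*

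*Proof* See Appendix B.

The difficulty is that $Q^*$ may vary arbitrarily within a cell, and one long excursion of the chain may fill the cell with atypical states. The proof shows that an excursion of a given size matters at no more than two levels. This makes the total effect of such excursions summable under a first moment alone.

When $Q^*$ has some regularity, there is also an explicit bound. Let $\omega_\ell$ be the largest oscillation of any $Q^*(\cdot,a)$ on a level-$\ell$ cell.

**Theorem 2** *Under (R), w.p.1, for all large $\ell$,*

$$\sup_{x\in\mathcal X_+}e_\ell(x)\le\frac{\omega_\ell+2^{-\ell}}{1-\gamma}.$$

*Proof* See Appendix B.

## 4 The problem of coordination

### 4.1 Failure of approximate biased adaptive play

The analysis of ABAP in [13] uses, in its Lemma 2, the claim that a bounded open set has a Lebesgue-null boundary. The complement in $[0,1]$ of a Cantor set of positive measure contradicts this claim. The next result shows that the gap cannot be repaired.

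**Theorem 3** *Let $m\ge4K$, let $\{\varepsilon_t\}$ satisfy (2), and let $0<\delta<1$. There are a two-agent MMDP with independent uniform states in $[0,1]$, two continuous basis functions, and a set $F$ of measure at least $1-\delta$ with the following property. For every $x\in F$, w.p.1 there are infinitely many times at which the CAQL policy at $x$ gives probability at least $\binom mK^{-2}$ to a joint action that is suboptimal for both $Q_{\theta^*}$ and $Q^*$.*

*Proof* See Appendix B.

The example satisfies every hypothesis of Theorem 6 of [13]. A related obstruction is known in regression, where a fixed number of neighbors does not give almost sure pointwise convergence [9].

### 4.2 Precedent play

Order the joint actions by their first occurrence in the learning trajectory. Each agent can compute this order using its own names for the actions and for the other agents. In *precedent play*, each agent plays its component of the first joint action that is $\varepsilon$-optimal for the current estimate.

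This rule is Boutilier's ordering convention [7], with the order supplied by the history of play, as in Crawford and Haller [8]. It does not consult neighboring states, so it can be analyzed one state at a time.

**Lemma 1** *Let $q,\hat q$ be functions on a finite set, with $\|\hat q-q\|_\infty\le e$. Let $g$ be the difference between the two largest distinct values of $q$, with $g=\infty$ if $q$ is constant. If $\varepsilon+2e<g$, every $\varepsilon$-optimal element for $\hat q$ maximizes $q$. If $2e\le\varepsilon$, every maximizer of $q$ is $\varepsilon$-optimal for $\hat q$.*

*Proof* For each $a$, the quantities $\max q-q(a)$ and $\max\hat q-\hat q(a)$ differ by at most $2e$. □

## 5 Coordinated refining Q-learning

### 5.1 Combining refining aggregation and precedent play

Fix positive tolerances $\varepsilon_\ell\to0$, now indexed by level. In *coordinated refining Q-learning* (CRQL), the joint action $\pi_t(x)$ is the first $\varepsilon_\ell$-optimal action for $Q_\ell(x,\cdot)$, where $\ell=L_t(x)$. The order of Sect. 4.2 is complete as soon as any cell is full. Until a cell containing $x$ is solved, each agent plays a fixed default action at $x$.

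Let $\pi^*(x)$ be the first element of $\mathbf{opt}(x)$. Then $\pi^*$ is an optimal joint policy.

**Theorem 4** *Suppose that (R) and (L) hold.*

1. *W.p.1, for $\mu$-almost every $x$, the estimates $Q_{L_t(x)}(x,\cdot)$ converge to $Q^*(x,\cdot)$,*
$$\pi_t(x)\in\mathbf{opt}(x)\quad\text{for all large }t,$$
*and $V^{\pi_t}(x)\to V^*(x)$.*
2. *If $\omega_\ell+2^{-\ell}=o(\varepsilon_\ell)$, then w.p.1, for every $x\in\mathcal X_+$, $\pi_t(x)=\pi^*(x)$ for all large $t$.*
3. *With no condition on $\omega_\ell$, there is a deterministic sequence $\eta_\ell\to0$, depending on the problem, with the following property. If $\varepsilon_\ell\ge\eta_\ell$ for all large $\ell$, then w.p.1, for $\mu$-almost every $x$, $\pi_t(x)=\pi^*(x)$ for all large $t$.*

*Proof* See Appendix B.

Statement 1 needs no tuning, but it allows the team to move between optimal joint actions at states that have several. Statements 2 and 3 exclude such moves when the tolerance decays slowly, which is the role that (2) plays for CAQL. For example, on $[0,1]^p$ with the coordinates bisected in turn, the single choice $\varepsilon_\ell=1/\ell$ works for every Hölder continuous $Q^*$.

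### 5.2 Fixed basis functions

The agents may prefer a fixed representation, as in [13]. Once every joint action has occurred, let $\theta_t$ solve the empirical version of (1),

$$\theta_t(a)=\frac{\sum_{s<t:\,A(s)=a}Y_{\theta_t}(Z(s))}{|\{s<t:A(s)=a\}|}.\tag{4}$$

The agents apply precedent play to $Q_{\theta_t}(x,\cdot)$ with tolerance $\varepsilon_t$.

**Theorem 5** *Assume (R) with $\mu$ a probability measure. Let the $\phi_i$ be measurable and let $\varepsilon_t\to0$. Then w.p.1, $\theta_t\to\theta^*$ and, for every $x\in\mathcal X$, the joint action at $x$ maximizes $Q_{\theta^*}(x,\cdot)$ for all large $t$. If the chain is geometrically ergodic and (2) holds, this joint action is also eventually constant.*

*Proof* See Appendix B.

Thus the conclusion sought in [13] holds at every state, without compactness, continuity or absolute continuity.

### 5.3 Unobserved actions and on-policy play

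Melo and Ribeiro point out two further restrictions of CAQL [13, Sects. 7.2 and 7.5]: the coordinated actions never drive the system, and all actions must be observed. We now remove both, for agents that share a clock and observe only states and rewards. We assume uniform ergodicity of the learning policy:

$$\sup_x\|\mathsf P_\pi^t(x,\cdot)-\mu\|_{\mathrm{TV}}\le c\rho^t\quad\text{for some }c<\infty,\ \rho<1.\tag{5}$$

Geometric ergodicity as defined in [13] implies (5); see Appendix A. Nothing is assumed about other policies.

Each agent $k$ privately draws independent uniform actions $b_k(1),b_k(2),\dots$ from $\mathcal A_k$. The integer $j$ then serves as a common *label* for the joint action $b(j)=(b_1(j),\dots,b_N(j))$, although no agent knows that action. Fix a schedule $j(1),j(2),\dots$ in which every positive integer occurs infinitely often.

Play proceeds in synchronized rounds, a device also used in [3]. Round $i$ consists of:

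1. $i$ steps of the learning policy;
2. one *probe*, in which each agent $k$ plays $b_k(j(i))$;
3. $i^2$ steps of the current learned policy.

Level $\ell$ is built as in Sect. 3.1 from the probes of rounds $i\ge\ell$, with the labels $1,\dots,\ell$ in place of joint actions. The learned policy selects the smallest $\varepsilon_\ell$-optimal label $j$, and agent $k$ plays $b_k(j)$.

**Theorem 6** *Under (R) and (5), all three statements of Theorem 4 hold for this algorithm. Here the estimate for label $j$ converges to $Q^*(x,b(j))$, and joint actions are ordered by first occurrence in $b(1),b(2),\dots$. The fraction of steps at which the agents follow the learned policy tends to one.*

*Proof* See Appendix B.

## 6 Two illustrative examples

Consider first an unbounded variant of the navigation task in [13]. Two robots move on a line, so that $\mathcal X=\mathbb R^2$. Each chooses a direction and moves a distance uniform on $[0,0.3]$. The team is rewarded while the robots occupy two given intervals, one each, and is penalized while they are too close.

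Under the uniform learning policy, the state is a planar random walk with bounded, centered increments that have a density. It is Harris recurrent, with Lebesgue measure as invariant measure [15, Chap. 3]. There is no stationary distribution and the reward is discontinuous. Theorem 4 nevertheless applies, with partitions generated by a countable base.

The second example shows that recurrence alone does not suffice, in contrast with the finite case. A *learning rule* is any measurable procedure, possibly randomized and centralized, that maps the trajectory up to time $t$ to a stochastic joint policy $\pi_t$.

**Theorem 7** *Let $\mathcal X=[0,1]$, with two agents, two actions each and the uniform learning policy. Suppose that, for every problem satisfying (5) and every initial distribution, a learning rule gives $\pi_t(x,\mathbf{opt}(x))\to1$ w.p.1 for $\mu$-almost every $x$. Then there is a problem satisfying (R) in which, w.p.1,*

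$$\liminf_{t\to\infty}\pi_t(x,\mathbf{opt}(x))=0$$

*on a set of positive $\mu$-measure.*

*Proof* See Appendix B.

Hence no algorithm satisfies statement 1 of Theorem 4 with (L) deleted.

## 7 Discussion

### 7.1 Absolute continuity

Melo and Ribeiro conjectured that absolute continuity of $\mu$ could be removed from their theorem [13, Sect. 7.4]. For CAQL itself, Theorem 3 shows that the conclusion fails even with that assumption. With precedent play, Theorems 4 and 5 show that the assumption is unnecessary, so atoms and singular components are allowed. We do not determine whether ABAP converges for smoother basis functions.

### 7.2 Memory and sample size

ABAP stores the whole history of play, whereas the rule of Sect. 4.2 stores one ordering of $\mathcal A$. Our learning component does need growing memory. The sample sizes $n_\ell$ are chosen to cover arbitrary recurrent chains, and we make no claim of practical efficiency.

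### 7.3 Heterogeneous agents and actual play

The limit $\pi^*$ in Theorem 4 does not depend on the partitions or the tolerances. Agents may therefore use different ones and still coordinate at almost every state, provided each satisfies the condition of statement 2 or 3.

Our results concern self-play. Like the theorem of [13], they describe the learned policy at fixed states. They do not bound the regret along the trajectory in Sect. 5.3, which may concentrate on sets of small $\mu$-measure.

## Appendix

## A Markov chains

A chain on a standard Borel space is *Harris recurrent* if it has a nonzero $\sigma$-finite invariant measure such that, from every initial state, each set of positive measure is visited infinitely often w.p.1. This measure is unique up to scale [14].

Under (R), $\{Z(t)\}$ is Harris recurrent. Indeed, if $\nu(W)>0$, then $\mathbb P[Z(t)\in W\mid X(t)=x]$ is bounded away from zero on a set of positive $\mu$-measure. That set is visited infinitely often, and the conditional Borel–Cantelli lemma applies. If $\{X(t)\}$ is geometrically ergodic, so is $\{Z(t)\}$, since $Z(t)$ is drawn from a fixed kernel given $X(t)$.

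We use two classical facts, stated for $\{Z(t)\}$.

**Regeneration** ([5]; [4, Sect. VII.3]). On an enlarged probability space there are finite random times $\sigma_0<\sigma_1<\cdots$ with the following properties. The *cycles* $(Z(s):\sigma_{i-1}\le s<\sigma_i)$, $i\ge1$, are identically distributed and one-dependent. In particular, the odd cycles are independent, and so are the even ones. If $N_i(W)$ is the number of visits to $W$ in cycle $i$, then $\mathbb EN_i(W)=\nu(W)$, after rescaling $\mu$ and $\nu$ by a constant.

**Ergodic averages** [14, Theorems 15.0.1 and 17.0.1]. If $\nu$ is a probability measure and $f$ is bounded and measurable, then $t^{-1}\sum_{s<t}f(Z(s))\to\nu f$ w.p.1. Under geometric ergodicity, the error is $O(\sqrt{(\log\log t)/t})$ w.p.1.

Finally, [13, Appendix A] defines geometric ergodicity by requiring one $\beta>1$ such that $\sum_t\beta^t\|\mu_0\mathsf P_\pi^t-\mu\|_{\mathrm{TV}}<\infty$ for every initial law $\mu_0$. The operators $\xi\mapsto\beta^t(\xi\mathsf P_\pi^t-\xi(\mathcal X)\mu)$ on finite signed measures are then pointwise bounded. The uniform boundedness principle gives (5).

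## B Proofs

### B.1 Proof of Theorem 1

We begin with two consequences of (R).

**Lemma 2** *If $\mu(B)=0$, then $\mathsf P_a(x,B)=0$ for all $a$ and almost every $x$. If $h\ge0$ is bounded and measurable and $h\le\gamma\max_a\mathsf P_ah$ almost everywhere, then $h=0$ almost everywhere.*

*Proof* Invariance gives $\mu(B)=\int\sum_a\pi(x,a)\mathsf P_a(x,B)\,\mu(\mathrm dx)$, which proves the first claim. Applying it to $B=\{h>\operatorname{ess\,sup}h\}$ yields $\operatorname{ess\,sup}h\le\gamma\operatorname{ess\,sup}h$. □

**Lemma 3** *W.p.1, for all $\ell\ge\sigma_0$, every level-$\ell$ cell of positive measure is eventually solved and leads only to cells of positive measure.*

*Proof* If $\mu(C)>0$, each pair $(C,a)$ is visited infinitely often, so $C$ becomes full. The expected number of visits to $\mathcal X\setminus\mathcal X_+$ in a cycle is zero, so this set is not visited from time $\sigma_0$ on. Level $\ell$ uses only times $s\ge\ell$ and has finitely many cells. □

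Lemma 3 proves the first assertion of the theorem.

For the second, fix an action $a$ and a cell $U$ with $0<\mu(U)<\infty$. There are countably many such pairs, and by (L) these cells cover almost all of $\mathcal X$. We consider only levels at which $U$ is a union of cells.

On $U$, let $\lambda(\mathrm dx)=\pi(x,a)\mu(\mathrm dx)$. This is a finite measure equivalent to the restriction of $\mu$. Let $E_\ell f(x)$ be the $\lambda$-average of $f$ over $C_\ell(x)$. We use two observations, valid for almost every $x\in U$.

(a) If $d_\ell(C)\ge0$ and $\sum_\ell\sum_{C\in\mathcal P_\ell,\,C\subset U}d_\ell(C)<\infty$, then $d_\ell(C_\ell(x))=o(\lambda(C_\ell(x)))$. Indeed, the sum over $\ell$ of the ratios has finite $\lambda$-integral.

(b) If the $f_\ell$ are uniformly bounded, then $\limsup E_\ell f_\ell(x)\le\limsup f_\ell(x)$. To see this, apply martingale convergence to $\sup_{\ell\ge J}f_\ell$ and let $J\to\infty$, as in [6].

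Partition the transitions $(x,a,r,y)$ with $x\in U$ according to $C_\ell(x)$, $C_\ell(y)$ and $\lfloor2^\ell r\rfloor$. This gives $w_\ell=O(8^\ell)$ classes. Let $\mathcal W(C)$ be the family of classes with $x\in C$. Their union $D_C$ satisfies $\nu(D_C)=\lambda(C)$. For $W\in\mathcal W(C)$, let $\hat p_\ell(W)$ be the fraction of times $s\in S_\ell(C,a)$ with $Z(s)\in W$.

**Lemma 4** *W.p.1, for almost every $x\in U$, with $C=C_\ell(x)$,*

$$\sum_{W\in\mathcal W(C)}\Big|\hat p_\ell(W)-\frac{\nu(W)}{\lambda(C)}\Big|\longrightarrow0.$$

*Proof* We truncate the cycles, as in the classical proof of the strong law of large numbers. Let $\tau_i$ be the number of times in cycle $i$ at which the state is in $U$, so that $\mathbb E\tau_i=\mu(U)<\infty$. At level $\ell$, call cycle $i$ *short* if $\tau_i\le n_{\ell-1}$, and *long* otherwise. Define

$$\nu_\ell(W)=\mathbb E[N_1(W);\,\tau_1>n_{\ell-1}],$$

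$$M_k(W)=\sum_{i\le k}N_i(W)\,\mathbb I\{\tau_i\le n_{\ell-1}\}-k\big(\nu(W)-\nu_\ell(W)\big).$$

By (a) with $d_\ell\equiv4^{-\ell}$, it suffices to consider cells with $\lambda(C)\ge4^{-\ell}$. All sums over $C$ below are restricted to these cells. For each of them put $k_C=\lceil2n_\ell/\lambda(C)\rceil$. Then

$$n_\ell/\mu(U)\le k_C\le n_{\ell+1}.\tag{6}$$

Define

$$d_\ell(C)=\frac{\ell+\sigma_0+n_{\ell-1}}{k_C}+\frac1{k_C}\sum_{W\in\mathcal W(C)}\max_{k\le k_C}|M_k(W)|+\frac1{k_C}\sum_{i\le k_C}N_i(D_C)\,\mathbb I\{\tau_i>n_{\ell-1}\}.\tag{7}$$

We claim that $\sum_\ell\sum_Cd_\ell(C)<\infty$ w.p.1. Note that $n_{\ell-1}/n_\ell=4\cdot16^{-\ell}$.

By (6), the first term of (7) sums over $C$ to at most $2^\ell\mu(U)(\ell+\sigma_0+n_{\ell-1})/n_\ell$. This is summable in $\ell$.

For the second term, each summand of $M_k(W)$ has variance at most $n_{\ell-1}\nu(W)$. Doob's $L^2$ inequality, applied separately to the odd and the even cycles, gives

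$$\mathbb E\max_{k\le k_C}|M_k(W)|\le4\sqrt{k_C\,n_{\ell-1}\,\nu(W)}.$$

By (6) and the Cauchy–Schwarz inequality, the expected sum of the second term over $C$ is at most

$$4\mu(U)\sqrt{w_\ell\,n_{\ell-1}/n_\ell}=O(2^{-\ell/2}).$$

For the third term, the Borel–Cantelli lemma gives $\tau_i\le i$ for all large $i$. Hence $\max_{i\le n_{\ell+1}}\tau_i\le n_{\ell+1}$ for all large $\ell$. By (6), we may then replace the indicator by $\mathbb I\{n_{\ell-1}<\tau_i\le n_{\ell+1}\}$. After this replacement, the expected sum over $C$ and $\ell$ is at most

$$\sum_\ell\mathbb E[\tau_1;\,n_{\ell-1}<\tau_1\le n_{\ell+1}]\le2\mu(U).$$

This proves the claim.

Next, restrict $\nu_\ell$ to transitions with state in $U$ and action $a$. Its state marginal has a density at most 1 with respect to $\lambda$. These densities decrease to zero almost everywhere, because $\mathbb E[\tau_1;\tau_1>n_{\ell-1}]\to0$. By (a) and (b), w.p.1, for almost every $x$ and $C=C_\ell(x)$,

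$$k_C\big(d_\ell(C)+\nu_\ell(D_C)\big)=o(k_C\lambda(C))=o(n_\ell).\tag{8}$$

Let $\ell\le T\le\sigma_{k_C}$. Let $k$ be the number of cycles completed by time $T$, and let $H_T(W)$ count the visits to $W$ during $[\ell,T)$. This count differs from the count over the completed short cycles only through visits before $\ell$, visits before $\sigma_0$, visits in one incomplete short cycle, and visits in long cycles of index at most $k_C$. Therefore (7) and (8) give

$$\sum_{W\in\mathcal W(C)}|H_T(W)-k\nu(W)|\le k_C\big(d_\ell(C)+\nu_\ell(D_C)\big)=o(n_\ell),\tag{9}$$

uniformly in $T$.

Taking $T=\sigma_{k_C}$ gives $H_T(D_C)\ge2n_\ell-o(n_\ell)$. So, for large $\ell$, the sample $S_\ell(C,a)$ is completed at some time $T\le\sigma_{k_C}$. At that time $H_T(W)=n_\ell\hat p_\ell(W)$, and (9) implies $k\lambda(C)=n_\ell+o(n_\ell)$. Dividing (9) by $n_\ell$ proves the lemma. □

Fix a trajectory for which Lemmas 3 and 4 hold for all $U$ and $a$. The function $r+\gamma\max_bQ_\ell(y,b)$ of the transition $(x,a,r,y)$ is bounded by $V_{\max}$, and it varies by at most $2^{-\ell}$ on each class. Hence (3) and Lemma 4 give, for almost every $x\in U$,

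$$Q_\ell(x,a)=E_\ell[(\mathbf HQ_\ell)(\cdot,a)](x)+o(1).\tag{10}$$

We have $|(\mathbf HQ_\ell)(\cdot,a)-Q^*(\cdot,a)|\le\gamma\mathsf P_ae_\ell$. Also, $E_\ell Q^*(\cdot,a)\to Q^*(\cdot,a)$ almost everywhere, by martingale convergence. Put $e=\limsup e_\ell$. By (b) and Fatou's lemma for bounded functions,

$$\limsup_\ell|Q_\ell(x,a)-Q^*(x,a)|\le\gamma\limsup_\ell\mathsf P_ae_\ell(x)\le\gamma\mathsf P_ae(x)$$

for almost every $x\in U$. Thus $e\le\gamma\max_a\mathsf P_ae$ almost everywhere, and Lemma 2 gives $e=0$ almost everywhere. □

### B.2 Proof of Theorem 2

Let $\xi(s)=R(s)+\gamma V^*(X(s+1))-Q^*(X(s),A(s))$. Along the successive visits to a pair $(C,a)$ with $\mu(C)>0$, these are martingale differences bounded by $2V_{\max}$. By Azuma's inequality, their average over $S_\ell(C,a)$ exceeds $2^{-\ell}$ in absolute value with probability at most

$$2\exp\big(-n_\ell4^{-\ell}/(8V_{\max}^2)\big).$$

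This is summable over all pairs and levels. So w.p.1, for all large $\ell$, all these averages are at most $2^{-\ell}$ in absolute value.

For $x\in C$, Eq. (3) expresses $Q_\ell(x,a)-Q^*(x,a)$ as the average over $S_\ell(C,a)$ of

$$\xi(s)+\big[Q^*(X(s),a)-Q^*(x,a)\big]+\gamma\Big[\max_bQ_\ell(X(s+1),b)-V^*(X(s+1))\Big].$$

Let $\bar e_\ell$ be the supremum of $e_\ell$ over the level-$\ell$ cells of positive measure. By Lemma 3, $\bar e_\ell\le2^{-\ell}+\omega_\ell+\gamma\bar e_\ell$ for all large $\ell$. □

### B.3 Proof of Theorem 3

Let $\mathcal A_k=\{+,-\}$ and $\gamma=0$, and let $\pi$ be uniform. We will construct a nonzero continuous $f$ with $|f|\le1/3$ and $\int_0^1f=0$. The reward at state $x$ is

$$2+f(x)\ \text{ for }(+,+),\qquad2-f(x)\ \text{ for }(-,-),\qquad0\ \text{ otherwise}.\tag{11}$$

Take $\phi_1=(1+f)/2$ and $\phi_2=(1-f)/2$, and put $v=\int f^2$. By (1), $Q_{\theta^*}(x,\cdot)$ takes the values $1+vf(x)/2$, $1-vf(x)/2$ and $0$ in the three cases of (11).

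Each $\theta_t(a)$ is a running mean of independent bounded vectors. By the law of the iterated logarithm and (2), w.p.1,

$$\|Q_{\theta_t}-Q_{\theta^*}\|_\infty\le\varepsilon_t/2\quad\text{for all large }t.\tag{12}$$

*Construction of $f$.* Let $d_j=\delta2^{-j}/5$. Choose a continuous 1-periodic function $g_j$ with mean zero and $|g_j|\le1$, as follows. In each period it is supported on two closed intervals of total length $4d_j$, and it equals $+1$ and $-1$ on intervals of length $d_j$ each. We set

$$f(x)=\sum_{j\ge1}4^{-j}g_j(M_jx),\qquad G_j^\pm=\{x:g_j(M_jx)=\pm1\},$$

with integers $M_j$ chosen recursively.

Let $B_j$ be the union of $\{0,1\}$ and the supports in $[0,1]$ of the first $j-1$ terms. This set is closed. Choose a finite block $J_j$ of at least $d_j^{-m}$ consecutive positive integers, beyond all earlier blocks. Take its first element so large that $t_j=n_{\min J_j}$ has these properties:

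- $t_j\ge m$ and $\varepsilon_{t_j}<d_14^{-j}/54$;
- the closed $1/t_j$-neighborhood $B_j'$ of $B_j$ exceeds $B_j$ in measure by at most $d_j$.

Put $M_j=n_{\max J_j}$.

Let $F=[0,1]\setminus\bigcup_jB_j'$. Its complement has measure at most $5\sum_jd_j=\delta$, and $f=0$ on $F$.

On $G_j^\pm\setminus B_j$ we have $\pm f\ge\frac23\,4^{-j}$. The case $j=1$ gives $v\ge d_1/18$. Hence on $G_j^\pm\setminus B_j$, the action $(\pm,\pm)$ beats every other action for $Q_{\theta^*}$ by at least $d_14^{-j}/27$, which exceeds $2\varepsilon_{t_j}$. For $t\ge t_j$ satisfying (12), Lemma 1 shows that $D=\{(\pm,\pm)\}$ on this set. It also shows that $D=\{(+,+),(-,-)\}$ on $F$.

Implement ties between best responses by independent fair coins. When $D=\{(+,+)\}$, each agent either must play $+$ or follows its coin. If both coins show $+$, the play is therefore $(+,+)$, whatever the history. The same holds with the signs reversed.

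*Failure at $x\in F$.* For $i\in J_j$, put $t=n_i$ and $I_i=[x-1/t,x+1/t]$. This interval lies in $[0,1]\setminus B_j$. Since $M_j\ge t$, it meets each of $G_j^\pm$ in measure at least $d_j/t$.

Let $\Lambda_i$ be the event that:

- $I_i$ is not visited during $[2n_{i-1},n_i)$, and is visited exactly $m$ times during $[n_i,2n_i)$;
- the first $K$ of these visits lie in $G_j^+$, with both coins showing $+$;
- the other $m-K$ lie in $G_j^-$, with both coins showing $-$.

These events depend on disjoint time intervals, so they are independent. Moreover,

$$\mathbb P[\Lambda_i]\ge\binom tm\Big(\frac{d_j}{4t}\Big)^m\Big(1-\frac2t\Big)^{2t}\ge2^{-8}\Big(\frac{d_j}{4m}\Big)^m.$$

Since $|J_j|\ge d_j^{-m}$, these probabilities have infinite sum, and infinitely many $\Lambda_i$ occur w.p.1. The probability that $I_i$ is visited before time $2n_{i-1}$ is at most $4n_{i-1}/n_i$, which is summable.

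It follows that, at infinitely many times $2n_i$, the $m$ nearest neighbors of $x$ carry $K$ plays $(+,+)$ and $m-K\ge K$ plays $(-,-)$. With probability at least $\binom mK^{-2}$, agent 1 then draws only plays of the first kind and agent 2 only plays of the second. In that case they play $(+,-)$, which is suboptimal for both Q-functions. □

### B.4 Proof of Theorem 4

By Theorem 1, w.p.1 and for almost every $x$, both $e_{L_t(x)}(x)$ and $\varepsilon_{L_t(x)}$ tend to zero. Lemma 1 then gives $\pi_t(x)\in\mathbf{opt}(x)$ for all large $t$.

Let $h_t=V^*-V^{\pi_t}$, so that $0\le h_t\le2V_{\max}$. With $a=\pi_t(x)$,

$$h_t(x)=V^*(x)-Q^*(x,a)+\gamma\mathsf P_ah_t(x).$$

Hence $h=\limsup h_t$ satisfies $h\le\gamma\max_a\mathsf P_ah$ almost everywhere. Lemma 2 completes the proof of statement 1.

Suppose that $L_t(x)\to\infty$ and that $2e_\ell(x)\le\varepsilon_\ell$ for all large $\ell$. By Lemma 1, the $\varepsilon_\ell$-optimal set then equals $\mathbf{opt}(x)$ for all large $\ell$, so $\pi_t(x)=\pi^*(x)$ eventually. Statement 2 now follows from Theorem 2.

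For statement 3, let $\mu'$ be a probability measure equivalent to $\mu$. The errors $e_\ell$ do not depend on the tolerances, and they tend to zero $(\mathbb P\otimes\mu')$-almost everywhere. Choose $\ell_1<\ell_2<\cdots$ such that

$$(\mathbb P\otimes\mu')\Big[\sup_{\ell\ge\ell_j}e_\ell>\frac1{2j}\Big]\le2^{-j}.$$

Put $\eta_\ell=1/j$ for $\ell_j\le\ell<\ell_{j+1}$. By the Borel–Cantelli lemma and Fubini's theorem, w.p.1 and for almost every $x$, $2e_\ell(x)\le\eta_\ell$ for all large $\ell$. The preceding paragraph then applies. □

### B.5 Proof of Theorem 5

Write (4) as $\theta_t=h_t(\theta_t)$. Since the $\phi_i$ are nonnegative and sum to one, both $h_t$ and the map in (1) are $\gamma$-contractions in the maximum norm. Their fixed points therefore exist, are unique, and satisfy

$$\|Q_{\theta_t}-Q_{\theta^*}\|_\infty\le\|\theta_t-\theta^*\|_\infty\le\frac{\|h_t(\theta^*)-\theta^*\|_\infty}{1-\gamma}.$$

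Each coordinate of $h_t(\theta^*)$ is a ratio of ergodic averages of fixed bounded functions of $Z(s)$, and the denominator has a positive limit. By (1) and Appendix A, the right-hand side tends to zero w.p.1. Under geometric ergodicity and (2), it is $o(\varepsilon_t)$. Both conclusions follow by applying Lemma 1 at each $x$. □

### B.6 Proof of Theorem 6

Condition on the sequence $b$. W.p.1 there is a $J$ such that $b(1),\dots,b(J)$ cover $\mathcal A$.

Given everything before round $i$, the law of the probe state is within $c\rho^i$ of $\mu$ in total variation, by (5). Successive maximal couplings give independent transitions $\tilde Z_i$, with state distributed as $\mu$ and action $b(j(i))$, such that probe $i$ differs from $\tilde Z_i$ with probability at most $c\rho^i$. W.p.1 only finitely many probes differ. Level $\ell$ uses only rounds $i\ge\ell$, so for all large $\ell$ its estimate equals the one computed from $\{\tilde Z_i\}$. It suffices to analyze the latter, whose law does not depend on the tolerances.

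If $\mu(C)>0$ and $j\le\ell$, the sample of $(C,j)$ is eventually complete. It consists of $n_\ell$ independent transitions with state law $\mu(\cdot\mid C)$ and action $b(j)$. By Lemma 2, none of them ends in a null cell, w.p.1. So the conclusion of Lemma 3 holds.

On the classes used in Lemma 4, the empirical distribution of this sample has expected $\ell^1$-error at most $\sqrt{w_\ell/n_\ell}$. This bound is summable over the at most $\ell2^\ell$ pairs $(C,j)$ and over $\ell$. Hence w.p.1, uniformly in $j\le\ell$ and $x\in\mathcal X_+$,

$$Q_\ell(x,j)=E_\ell\Big[r(\cdot,b(j))+\gamma\mathsf P_{b(j)}\max_{j'\le\ell}Q_\ell(\cdot,j')\Big](x)+o(1),$$

where $E_\ell$ now averages with respect to $\mu$. This is the analogue of (10).

Put $e_\ell(x)=\max_{j\le\ell}|Q_\ell(x,j)-Q^*(x,b(j))|$. For $\ell\ge J$ we have $|\max_jQ_\ell(\cdot,j)-V^*|\le e_\ell$. Since $b(j)$ takes finitely many values, the argument following (10) gives $e_\ell\to0$ almost everywhere. The proof of Theorem 2 also applies, with a union bound over $\ell2^\ell$ pairs at level $\ell$.

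Now apply Lemma 1 to $q(j)=Q^*(x,b(j))$, $j\le\ell$. Its gap and its smallest maximizer are the same for all $\ell\ge J$. The three statements therefore follow as in B.4, with $\mathbb P$ including the randomness of $b$.

Finally, round $i$ contains $i^2$ steps of the learned policy and only $i+1$ other steps. □

### B.7 Proof of Theorem 7

We use a diagonal construction of the kind familiar from forecasting ergodic sequences [10]. Transitions do not depend on actions, and rewards are given by (11) with $f(x)\in\{-1,1\}$. The unique optimal action is $(+,+)$ where $f=1$, and $(-,-)$ where $f=-1$. Let $q_t(x)$ be the probability that $\pi_t$ assigns to $(+,+)$ at $x$.

*The problem.* A *mode* in $\{0,1,2,\dots\}$ starts at 0. It moves from 0 to $j\ge1$ with probability $p_j$, moves from $j$ to 0 with probability $u_j$, and otherwise stays unchanged. Let $G_j$ be a list of $M_j$ independent uniform points, drawn once and for all. In mode 0 the state is drawn uniformly from $[0,1]$, and in mode $j$ it is drawn uniformly from $G_j$. Put $f=1$ on $\bigcup_jG_j$ and $f=-1$ elsewhere.

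For almost every choice of the lists, they are disjoint and the state determines the mode, so the states form a Markov chain. Mode 0 recurs from every start. Hence the chain is Harris recurrent, and Lebesgue measure is absolutely continuous with respect to $\mu$.

*The parameters.* Put $T_0=1$. Given the parameters with index below $j$, set $p_j=2^{-j-1}/T_{j-1}$. Consider an auxiliary data stream in which modes above $j$ are never entered and mode $j$ is absorbing. In mode $j$, its states are uniform on $[0,1]$ and its rewards are computed with $f=1$. The other modes are as above. Let $\zeta<\infty$ be the absorption time.

Modify this stream by drawing the states in mode 0 from a list $G_0$ of $M$ independent uniform points. For almost every choice of the lists, the result is the trajectory of an MMDP, with $f=-1$ exactly on $G_0$. This MMDP has finitely many transient states, and all other states are followed by a uniform state. It therefore satisfies (5), with Lebesgue measure as $\mu$. By hypothesis and dominated convergence, $\mathbb E\int_0^1(1-q_t)\to0$ for the modified stream. Here and below, the expectation includes the lists.

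The modified and auxiliary streams can be coupled to agree unless some entry of $G_0$ is drawn twice. This has probability at most $\mathbb E\min(1,\zeta^2/M)$, which is below $2^{-j}$ for large $M$. So there is $T_j>T_{j-1}$ such that, for the auxiliary stream,

$$\mathbb E\int_0^1(1-q_{T_j})\le2\cdot2^{-j}.$$

Set $u_j=2^{-j}/T_j$ and $M_j=2^j(T_j+1)^2$. This completes the recursion.

*Conclusion.* The true stream and the $j$th auxiliary stream can be coupled to agree up to time $T_j$, unless a mode above $j$ is entered, mode $j$ is left, or an entry of $G_j$ is drawn twice. Each of these events has probability at most $2^{-j}$. For the true stream, therefore,

$$\mathbb E\int_0^1\sum_j\big(1-q_{T_j}(x)\big)\,\mathrm dx\le5\sum_j2^{-j}<\infty.$$

By Fubini's theorem, the lists can be fixed so that, w.p.1, $q_{T_j}(x)\to1$ for Lebesgue-almost every $x$. At Lebesgue-almost every $x$, however, the only optimal action is $(-,-)$. □
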